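# On the limit of greedy corrector–predictor interior-point methods with transformed search directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algebraic equivalent transformation (AET) changes the search direction of an interior-point algorithm, but not the central path. We ask whether it changes the optimal solution that the iterates approach. We consider a corrector–predictor algorithm for linear optimization, run indefinitely in exact arithmetic. Its corrector comes from a real analytic function $\psi$, and its predictor is greedy, that is, it moves to the boundary of the neighborhood. For sufficiently small neighborhoods we prove that the iterates converge on every problem if and only if $\psi$ is affine. For every other $\psi$ they can oscillate forever on one fixed problem with seven variables, while the duality gap tends to zero quadratically. If the large variables have nonzero velocity at the end of the central path and the neighborhood is small enough, then the iterates converge, and we compute the leading term of their displacement from the analytic center. Finally, if $\psi''(1)\ne0$, as for $\sqrt t$ and $t-\sqrt t$, then deciding whether the iterates converge from a given starting point is PSPACE-hard for every fixed rational radius of the neighborhood.

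**Keywords** Linear optimization · Corrector–predictor methods · Algebraic equivalent transformation · Analytic center · PSPACE-hardness

**Mathematics Subject Classification** 90C05 · 90C51 · 68Q17

## 1 Introduction

Path-following interior-point algorithms (IPAs) for linear optimization (LO) stay near the central path, which ends at the analytic center of the optimal set (Roos et al. 1997; Wright 1997). A complexity bound shows that the duality gap tends to zero. When the optimal solution is not unique, such a bound does not say which solution the iterates approach, or whether they converge at all.

For the classical direction this question is well understood. The predictor–corrector IPA of Mizuno et al. (1993) takes the longest predictor step that its neighborhood allows, and its gap converges quadratically (Mehrotra 1993; Ye et al. 1993). Gonzaga and Tapia (1997a) proved that its iterates converge to the analytic center. Bonnans and Gonzaga (1996) proved convergence for a larger class of methods. If the corrector reuses the matrix of the predictor, the iterates still converge, though possibly to another solution (Gonzaga and Tapia 1997b).

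Darvay (2003) obtained other directions by applying a function $\psi$ to the centering equation before linearizing it, and he used $\psi(t)=\sqrt t$. The function $t-\sqrt t$ was introduced by Darvay et al. (2016). Darvay, Illés, Kheirfam and Rigó (2020) combined its direction with an affine-scaling predictor of fixed length in a corrector–predictor (CP) IPA. They point out that the AET preserves the central path, and they describe the goal of an IPA as approximating the analytic center. This raises the following question: *does the AET also preserve the limit of the iterates?* To our knowledge it has not been studied.

For their fixed step the answer is yes, by a short argument (Proposition 1). For the greedy step of Mizuno et al. it is no. We prove the following for real analytic $\psi$.

- In sufficiently small neighborhoods, the convergence theorem of Gonzaga and Tapia characterizes the classical direction. For every nonaffine $\psi$, the iterates fail to converge from an open set of starting points of a single problem with two equations and seven variables (Theorem 1).
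- If the large variables have nonzero velocity at the end of the central path, and the radius is below an explicit problem-dependent threshold, then the iterates converge. We find the leading term of their displacement from the analytic center. It has opposite signs for $\sqrt t$ and $t-\sqrt t$ (Theorem 2).
- Suppose that the first nonzero derivative $\psi^{(r)}(1)$ with $r\ge2$ has even order. Then the iterates can simulate any quadratic map on a bounded region, with a prescribed error per step (Theorem 3). It is PSPACE-hard to decide whether they converge, and also to locate the limit when they do (Theorem 4). This holds for every fixed rational radius, including the radius $1/4$ used with $t-\sqrt t$.

Irregular limiting behavior is known for affine-scaling methods with long steps (Hall and Vanderbei 1993; Castillo and Barnes 2000). Bruin et al. (2014) studied it through a quadratic map on a projective space, and our reduced map is of a similar kind. Bolte and Pauwels (2022) built a barrier whose central path does not converge. In our examples the central path is the usual one and is a straight line, the neighborhood is arbitrarily small, and the algorithm is polynomial. Theorem 4 is an interior-point counterpart of the results of Adler et al. (2014) and Fearnley and Savani (2015) on the simplex method.

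Section 2 introduces the AET and a normal form of the problem, and Sect. 3 states the algorithm. Section 4 reduces a main iteration to an explicit map. The limit is studied in Sect. 5 and its complexity in Sect. 6. Section 7 lists open questions.

## 2 Preliminaries

We consider the pair

$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank, and both problems are strictly feasible. We omit $y$, since $s$ determines it. Operations on vectors are componentwise, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean or spectral norm, and $[g]:=g/\|g\|$.

Let $\psi$ be real analytic, with $\psi'>0$, on an open interval $D_\psi\subseteq(0,\infty)$ containing $1$. Put

$$w=\frac{xs}{\mu},\qquad v=\sqrt w,\qquad h=w-e,\qquad T(t)=t+\frac{\psi(1)-\psi(t)}{\psi'(t)}.$$

Newton's method for $\psi(w)=\psi(e)$ gives

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu\,(T(w)-w).\tag{1}$$

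As in Darvay et al. (2020), the proximity measure is

$$\delta=\tfrac12\|p_v\|,\qquad p_v=\frac{T(w)-w}{v}.$$

We assume that $|T(t)-t|/\sqrt t$ is bounded away from zero on $D_\psi$ outside each neighborhood of $1$. This can always be arranged by shrinking $D_\psi$. It holds for $t$ and $\sqrt t$ on $(0,\infty)$, and for $t-\sqrt t$ on $(\frac14,\infty)$.

If $\psi$ is not affine, its *order* is the least $r\ge2$ with $\psi^{(r)}(1)\ne0$. Taylor expansion gives

$$T(1+t)=1+\kappa t^r+O(|t|^{r+1}),\qquad \kappa=\frac{(r-1)\,\psi^{(r)}(1)}{r!\,\psi'(1)}\ne0.\tag{2}$$

For $t-\sqrt t$ we have $r=2$ and $\kappa=\frac14$. For $\sqrt t$ we have $r=2$ and $\kappa=-\frac14$. If $\psi$ is affine, then $T\equiv1$, and we set $r=2$ and $\kappa=0$.

Throughout, constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\psi$. In particular, they do not depend on $n$ or on the problem.

Let $(B,N)$ be the optimal partition and $(x^*,s^*)$ the analytic center. The algorithm below is invariant under positive diagonal scaling of $x$, with the inverse scaling of $s$. We may therefore assume $x_B^*=e$ and $s_N^*=e$. Following Gonzaga and Tapia (1997a), we separate the large variables $z=(x_B,s_N)$ from the small variables $\xi=(s_B,x_N)$.

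A *normal pair* $(\Pi,K)$ consists of an orthogonal projection $\Pi$ and a skew-symmetric matrix $K$ with $\Pi e=0$ and $\Pi K=0$. We write $Q=I-\Pi$.

**Lemma 1** *There is a normal pair such that the equality constraints of $(P)$ and $(D)$ are equivalent to*

$$Q(z-e)=K\xi,\qquad \Pi\xi=0.\tag{3}$$

*Proof* The constraints define an affine space $(e,0)+\mathcal L$, where $\dim\mathcal L=n$ and $\Delta z^T\Delta\xi=0$ on $\mathcal L$. By polarization, $\Delta z^T\Delta\xi'+\Delta z'^T\Delta\xi=0$ for any two elements of $\mathcal L$.

Let $\Pi$ project onto $U=\{\Delta z:(\Delta z,0)\in\mathcal L\}$. The $\xi$-components of $\mathcal L$ are orthogonal to $U$ and form a space of dimension $n-\dim U$, so they fill $U^\perp$. Hence $K\Delta\xi:=Q\Delta z$ defines a skew-symmetric map of $U^\perp$, which we extend by zero on $U$. This gives (3). On the central path $\xi/\mu=e/z\to e$, so $\Pi e=0$. □

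For a strictly feasible point and $\mu>0$, define

$$u=z-e,\qquad a=\frac{\xi}{\mu}-e,\qquad \nu=\mu\,(\|Ke\|+\|K\|).$$

Then

$$w=(e+a)(e+u),\qquad \Pi a=0,\qquad Qu=\mu K(e+a).\tag{4}$$

**Lemma 2** *If $\eta:=\|h\|+\nu\le\frac14$, then $\|a\|\le2\eta$, $\|u\|\le6\eta$ and $\|Qu\|\le\nu$.*

*Proof* Let $\zeta=e+a$ and $m=\|a/\sqrt\zeta\|$. Since $|\zeta_i^{1/2}-\zeta_i^{-1/2}|\le m$, we have $\zeta_i^{\pm1/2}\le1+m$. By (4), $u=(h-a)/\zeta$ and $a^Tu=a^TQu=\mu a^TKe$. Therefore

$$m^2=a^T(h/\zeta)-\mu a^TKe\le m(1+m)\eta.$$

Thus $m\le\frac43\eta\le\frac13$. The first two bounds follow from $\|a\|\le m(1+m)$ and $\|u\|\le(1+m)^2(\|h\|+\|a\|)$. The third follows from (4). □

On the central path $h=0$, so Lemma 2 and (4) give $u=-a+O(\nu^2)$, and then $z(\mu)=e+\mu Ke+O(\nu^2)$. Hence $Ke=z'(0)$ is the velocity of the large variables at the end of the path.

## 3 Corrector–predictor algorithm

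Let $\mathcal N(\tau)$ be the set of triples $(x,s,\mu)$ with $(x,s)$ strictly feasible, $w\in D_\psi^n$ and $\delta\le\tau$. A main iteration starts with the full step $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ given by (1). The predictor direction then solves

$$A\Delta^px=0,\qquad A^T\Delta^py+\Delta^ps=0,\qquad s^+\Delta^px+x^+\Delta^ps=-2x^+s^+.\tag{5}$$

For $0<\theta<\frac12$ we set $(x^p,s^p)=(x^+,s^+)+\theta(\Delta^px,\Delta^ps)$ and $\mu^p=(1-2\theta)\mu$. It follows that

$$w^p=w^++\frac{\theta^2}{\mu^p}\,\Delta^px\,\Delta^ps.\tag{6}$$

Darvay et al. (2020) take $\psi(t)=t-\sqrt t$, $\tau=\frac14$ and $\theta=1/(5\sqrt n)$. The greedy version is shown in Fig. 1. It has no accuracy test, because we study the whole sequence $(x^k,s^k,\mu_k)$.

```
Input: (x, s, μ) in N(τ).
repeat
    solve (1) and compute (x⁺, s⁺);
    solve (5);
    if ΔᵖxΔᵖs = 0, take θ = 1/2 and stop with an optimal solution;
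    let θ be the least number in (0, 1/2) with δ(xᵖ, sᵖ; μᵖ) = τ;
    (x, s, μ) := (xᵖ, sᵖ, μᵖ).
```

**Fig. 1** The greedy CP algorithm

We say that $\tau$ is *small* if it lies below a positive threshold depending only on $\psi$. The next lemma is standard.

**Lemma 3** *Let $\tau$ be small. On $\mathcal N(\tau)$ we have $\|h\|=2\delta(1+O(\delta))$. The corrector gives a strictly feasible point with $\delta^+\le\delta/2$. Unless the algorithm stops, the greedy step exists, gives a strictly feasible point, and satisfies $\theta\ge\sqrt{\tau/(8n)}$.*

*Proof* By the assumption on $D_\psi$, every $|h_i|$ is small. Then (2) gives $p_v=-h+O(\|h\|^2)$, which proves the first claim.

The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal with sum $p_v$. Their norms are thus at most $2\delta<\min_iv_i$. Hence $x^+,s^+>0$ and $w^+=T(w)+d_xd_s=e+O(\delta^2)$.

By (6), $w^p$ traverses a half-line as $\theta\to\frac12$. So $\delta$ reaches $\tau$ while $w^p$ is still near $e$, and the variables stay positive by continuity. At that moment $\|w^p-w^+\|\ge\tau$. Orthogonality in (5) gives $\|\Delta^px\Delta^ps\|\le2\mu\|v^+\|^2\le4n\mu$. Thus $\theta^2/(1-2\theta)\ge\tau/(4n)$, and the bound follows. □

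For fixed small $\tau$, the gap is therefore at most $\varepsilon$ after $O(\sqrt{n/\tau}\,\log(n\mu_0/\varepsilon))$ iterations. In particular, $\mu_k\to0$ in every infinite run.

## 4 Analysis of the algorithm

In this section $\tau$ is small. An iterate in $\mathcal N(\tau)$ is called *late* if $\nu\le\tau^{r+1}$. For a late iterate, Lemmas 2 and 3 give

$$a,\ u,\ a^+,\ u^+=O(\tau),\qquad \|Qu^+\|\le\nu.$$

### 4.1 The corrector step

**Lemma 4** *For a late iterate, the vector $S=a^++u^+$ satisfies*

$$S=T(w)-e+au-au^+-ua^+,\qquad a^+=QS-Qu^+,\qquad u^+=\Pi S+Qu^+.\tag{7}$$

*Moreover,*

$$\|a^+\|+\|u^+\|\le C\big(\|T(w)-e\|+\tau\|u\|+\nu\big).\tag{8}$$

*In particular, $a^+,u^+=O(\tau^2)$.*

*Proof* The last equation of (1) reads

$$(e+a)(u^+-u)+(e+u)(a^+-a)=T(w)-(e+a)(e+u).$$

Expanding gives the formula for $S$. The other two identities follow from $\Pi a^+=0$, and they imply $\|a^+\|,\|u^+\|\le\|S\|+\nu$. Hence

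$$\|S\|\le\|T(w)-e\|+C\tau\|u\|+C\tau(\|S\|+\nu).$$

For $C\tau\le\frac12$ this yields (8). □

The term $T(w)-e$ in (7) vanishes identically only for affine $\psi$. Otherwise it turns a centering error of the small variables into a motion along the optimal set, whose directions form the range of $\Pi$.

### 4.2 The predictor step

**Lemma 5** *For a late iterate let $\zeta^+=e+a^+$. The algorithm stops if and only if $K\zeta^+=0$. Otherwise*

$$u^p=u^++O(\nu),\qquad \frac{a^p}{2\tau}=[K\zeta^+]+O(\tau),\qquad \mu^p=\frac{\|K\zeta^+\|}{2\tau}\,\mu^2\,(1+O(\tau)).\tag{9}$$

*Proof* In the variables $(z,\xi)$, write the direction (5) as $2(\Delta z,\mu(g-\zeta^+))$. Then

$$\Pi g=0,\qquad \Delta z=-z^+g/\zeta^+,\qquad Q\Delta z=\mu K(g-\zeta^+).$$

Consequently

$$(I+M)g=\mu K\zeta^+,\qquad M=Q\,\mathrm{diag}\Big(\frac{u^+-a^+}{\zeta^+}\Big)+\mu K.$$

Since $\|M\|=O(\tau^2)$, we get $g,\Delta z=O(\nu)$, which proves the first estimate. The product $\Delta z\,(g-\zeta^+)$ vanishes exactly when $g=0$, that is, when $K\zeta^+=0$.

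With $\lambda=2\theta/(1-2\theta)$ we have $a^p=a^++\lambda g$ and $\mu^p=\mu/(1+\lambda)$. At the new iterate $\delta=\tau$, so $q:=-p_v/(2\tau)$ is a unit vector. Since $u^p=O(\tau^2)$, we have $q=a^p/(2\tau)+O(\tau)$. Therefore

$$\phi:=\frac{\lambda\mu}{2\tau}K\zeta^+=(I+M)\,\frac{a^p-a^+}{2\tau}=q+O(\tau).\tag{10}$$

Normalizing gives the second estimate. Taking norms gives $1/\lambda=\mu\|K\zeta^+\|(1+O(\tau))/(2\tau)$, which is $O(\tau^2)$. The third estimate follows. □

### 4.3 The effect of a main iteration

By (2), (8) and (9), there is $C_1\ge1$ such that late iterates satisfy $\|u_{k+1}\|\le\frac12\|u_k\|+C_1\tau^r$. Call a late iterate *settled* if $\|u\|\le4C_1\tau^r$. The successors of a settled iterate are settled, and every infinite run is eventually settled.

For the rest of this section $\psi$ is not affine. Put

$$\hat a_k=\frac{a_k}{2\tau},\qquad \sigma=\kappa(2\tau)^r.$$

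**Lemma 6** *If iterate $k$ is settled, then*

$$a_k^+=\sigma\,(Q\hat a_k^r+\epsilon_k).\tag{11}$$

*If in addition $K(e+a_k^+)\ne0$, then*

$$u_{k+1}=\sigma\,(\Pi\hat a_k^r+\epsilon_k'),\qquad \hat a_{k+1}=[K(e+a_k^+)]+\epsilon_k''.\tag{12}$$

*Here $\epsilon_k,\epsilon_k',\epsilon_k''=O(\tau)$.*

*Proof* By (8), $a^+,u^+=O(\tau^r)$. Also $h=a+O(\tau^r)$. Hence (2) and (7) give $S=\kappa a^r+R$, where

$$R=T\big((e+a)(e+u)\big)-e-\kappa a^r+au-au^+-ua^+=O(\tau^{r+1}).\tag{13}$$

By (7),

$$\sigma\epsilon_k=QR-Qu^+,\qquad \sigma\epsilon_k'=\Pi R+Qu^++(u^p-u^+).\tag{14}$$

The bounds now follow from Lemma 5 and $\nu\le\tau^{r+1}$. □

When $Ke=0$, the vector $\hat a$ thus evolves approximately by the map $\hat a\mapsto\pm[K\hat a^r]$, and the large variables display $\Pi\hat a^r$.

To prove convergence, we also need to control how the errors vary with $k$. Consider an infinite run from its first settled iterate on. Fix a permutation matrix $J$ commuting with $\Pi$ and $K$; outside Sect. 6 we take $J=I$. For a bounded sequence $g_k\in\mathbb R^n$ define

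$$\operatorname{osc}g=\limsup_{k,l\to\infty}\|J^{-k}g_k-J^{-l}g_l\|.$$

For scalar sequences $J$ is omitted. This seminorm is unchanged by shifting the index or adding a sequence that tends to zero. Since $J$ preserves inner products and commutes with componentwise operations, the usual Lipschitz and product estimates hold for it.

Let $\Omega=\operatorname{osc}\hat a$. We call a sequence

- *tame* if its terms are $O(1)$ and its oscillation is $O(\Omega)$;
- *negligible* if its terms are $O(\tau)$ and its oscillation is $O(\tau\Omega)$.

Sums, products and norms of tame sequences are tame. So are reciprocals of tame scalars that are bounded away from zero. The product of a tame and a negligible sequence is negligible. Finally, if $g$ is tame and bounded away from zero and $g'$ is negligible, then $[g+g']-[g]$ is negligible, because

$$[g+g']-[g]=\frac{g'}{\|g+g'\|}-\frac{(2g^Tg'+\|g'\|^2)\,g}{\|g\|\,\|g+g'\|\,(\|g\|+\|g+g'\|)}.\tag{15}$$

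**Lemma 7** *In an infinite run, $\operatorname{osc}a^+=O(\tau^r\Omega)$ and the sequences $\epsilon,\epsilon',\epsilon''$ are negligible.*

*Proof* We have $Qu_k^+\to0$ and $u_{k+1}-u_k^+\to0$. By (7), the oscillations of $a^+$, $u^+$ and $u$ are therefore at most $\Sigma:=\operatorname{osc}S$.

Regard (13) as a componentwise function on the convex region where $a=O(\tau)$ and $u,a^+,u^+=O(\tau^r)$. Its derivative in $a_i$ is

$$T'(w_i)(1+u_i)-r\kappa a_i^{r-1}+u_i-u_i^+=O(\tau^r),$$

and its other three partial derivatives are $O(\tau)$. Hence

$$\operatorname{osc}R\le C\tau^{r+1}\Omega+C\tau\Sigma,\qquad \Sigma\le C\tau^r\Omega+\operatorname{osc}R.$$

It follows that $\Sigma=O(\tau^r\Omega)$ and $\operatorname{osc}R=O(\tau^{r+1}\Omega)$. By (14), $\epsilon$ and $\epsilon'$ are negligible.

The vector $p_v+a$ is a componentwise function of $(a,u)$. It has size $O(\tau^2)$, and its partial derivatives are $O(\tau)$ and $O(1)$ respectively. Hence $q_k-\hat a_{k+1}$ is negligible, where $q_k$ is the unit vector in (10).

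The sequences $a^+/(2\tau)$ and $(u^+-a^+)/\zeta^+$ are negligible too, and $\mu_k\|K\|\le\tau$ tends to zero. So (10) shows that $\phi_k-q_k$ is negligible. By (15), $[\phi_k]-q_k$ is negligible, and therefore so is $\epsilon_k''=\hat a_{k+1}-[\phi_k]$. □

## 5 The limit of the iterates

Consider the problem

$$\begin{aligned}\min\quad&x_5+x_6+x_7\\ \text{s.t.}\quad&x_1+x_2+x_3+x_4=4,\\ &x_2+x_3-2x_4+x_5+x_6-2x_7=0,\qquad x\ge0.\end{aligned}\tag{16}$$

Its primal central path is the straight line $x(\mu)=(1,1,1,1,\mu,\mu,\mu)$.

**Theorem 1** *Let $\tau$ be small.*

*(a) If $\psi$ is affine, then every infinite greedy run, on every problem, converges to the analytic center.*

*(b) If $\psi$ is not affine, then problem (16) has a nonempty relatively open set of strictly feasible starting points with the following properties. With $\mu_0=(x^0)^Ts^0/7$ they lie in $\mathcal N(\tau)$, the greedy run is infinite, $\mu_{k+1}/\mu_k^2$ stays between two positive constants, and $x^k$ does not converge.*

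Part (a) is the theorem of Gonzaga and Tapia (1997a) for the present proximity measure.

*Proof* (a) Since $T\equiv1$, (8) and (9) give $\|u_{k+1}\|\le\frac12\|u_k\|+C\nu_k$ for late iterates. Hence $u_k\to0$. Also $\xi_k=\mu_k(e+a_k)\to0$.

(b) Here $B=\{1,2,3,4\}$. Let $e_B=(1,1,1,1,0,0,0)^T$ and

$$\chi_0=\tfrac1{\sqrt6}(0,1,1,-2,0,0,0)^T,\qquad \chi_1=\tfrac1{\sqrt6}(0,0,0,0,1,1,-2)^T.$$

The dual constraint is $s=c-y_1e_B-\sqrt6\,y_2(\chi_0+\chi_1)$. Thus (3) holds with

$$K=\chi_1\chi_0^T-\chi_0\chi_1^T,$$

and with $\Pi$ the projection onto the vectors that are supported in $B$ and orthogonal to $e_B$ and $\chi_0$. We have $Ke=0$ and $\|K\|=1$. For $j\ge1$,

$$c_j:=\chi_0^T\chi_0^j=\chi_1^T\chi_1^j=\frac{2+(-2)^{j+1}}{6^{(j+1)/2}}\ne0.$$

Read the indices of $\chi$ modulo $2$, and let $d_k$ be the distance from $\hat a_k$ to $\{\chi_k,-\chi_k\}$. Suppose that iterate $k$ is settled and $d_k\le d_*$, where $d_*<1$ is a sufficiently small constant. The vectors $\chi_0$ and $\chi_1$ have disjoint supports, so

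$$\chi_k^T\hat a_k^r=\pm c_r+O(d_k),\qquad |\chi_{k+1}^T\hat a_k^r|\le d_k^2.$$

By (11),

$$K(e+a_k^+)=\sigma\big((\pm c_r+O(d_k+\tau))\,\chi_{k+1}+O(d_k^2+\tau)\,\chi_k\big).\tag{17}$$

This vector is nonzero, and (12) gives $d_{k+1}\le C(d_k^2+\tau)$. Choose $d_*\le1/(2C)$, and then $\tau\le d_*/(2C)$. We obtain

$$d_{k+1}\le\tfrac12d_k+C\tau\le d_*.$$

By induction, a settled start with $d_0\le d_*$ gives an infinite run, and $d_k=O(\tau)$ for large $k$. The bounds on $\mu_{k+1}/\mu_k^2$ follow from (9) and (17).

The first row of $\Pi$ is $(3,-1,-1,-1,0,0,0)/4$. Hence $(\Pi\chi_0^r)_1=-c_{r-1}/4$ and $(\Pi\chi_1^r)_1=0$. By (12), for large $k$,

$$|x_1^k-1|=\begin{cases}|\sigma|\,\big(|c_{r-1}|/4+O(\tau)\big),&k\text{ odd},\\ |\sigma|\,O(\tau),&k\text{ even}.\end{cases}$$

So $x^k$ does not converge.

It remains to find starting points. Take

$$\mu_0=\tfrac12\tau^{r+1},\qquad a_0=2\tau(1-d_*/2)\chi_0,\qquad u_0=\mu_0Ka_0.$$

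This point satisfies (3), its gap is $7\mu_0$, and $\delta<\tau$ by Lemma 3. The inequalities $\nu\le\tau^{r+1}$, $\|u_0\|\le4C_1\tau^r$ and $d_0\le d_*$ all hold strictly. They therefore hold at all nearby feasible points. □

For $\psi(t)=t-\sqrt t$ we have $\sigma=\tau^2$, so $x_1^k$ eventually alternates between $1-\tau^2/4+O(\tau^3)$ and $1+O(\tau^3)$.

Nonconvergence also occurs for every larger radius. Take the direct sum of $L$ copies of (16), started from equal points. The run with radius $\tau$ then consists of $L$ identical runs with radius $\tau/\sqrt L$.

We next treat problems with $z'(0)=Ke\ne0$.

**Theorem 2** *Let $\psi$ be nonaffine, $Ke\ne0$ and $\tau$ small. Suppose also that $\tau^{r-1}\|K\|\le\|Ke\|$. Then every infinite greedy run converges, and the large variables of its limit are*

$$z^\infty=e+\kappa(2\tau)^r\,\Pi\big([Ke]^r\big)+O(\tau^{r+1}).$$

*Proof* By Lemmas 6 and 7 and the hypothesis, the sequence $Ka_k^+/\|Ke\|$ is negligible. By (12), (15) and Lemma 7, $\hat a_{k+1}-[Ke]$ is negligible. In particular $\Omega\le C\tau\Omega$, so $\Omega=0$. Thus $\hat a_k$ converges to a vector $[Ke]+O(\tau)$, and $\epsilon_k'$ converges. The formula follows from (12). □

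If $\Pi([Ke]^r)\ne0$, the limit differs from the analytic center for all sufficiently small $\tau$. The leading displacements for $t-\sqrt t$ and $\sqrt t$ are $\tau^2\Pi([Ke]^2)$ and $-\tau^2\Pi([Ke]^2)$.

Both effects disappear if quadratic convergence is given up.

**Proposition 1** *Let $\tau$ be small, or let $\psi(t)=t-\sqrt t$ and $\tau=\frac14$. Suppose that the predictor steps are chosen in any way that keeps the iterates in $\mathcal N(\tau)$ and gives $\mu_k\to0$ and $\mu_k^2/\mu_{k+1}\to0$. Then the iterates converge to the analytic center.*

*Proof* In both cases $\delta^+\le\delta/2$. In the second case this follows from the bound $\delta^+\le\frac{9-3\sqrt3}{2}\delta^2$ of Darvay et al. (2016, Lemma 5.3).

The vectors $w$ and $w^+$ stay in a compact subset of $D_\psi^n$. At such points, as $\mu\to0$, the affine-scaling direction has norm at most a problem-dependent multiple of $\mu$ (Ye et al. 1993; Wright 1997, Chap. 7). So (6) gives $w_{k+1}-w_k^+\to0$, and $\delta_{k+1}\le\delta_k/2+o(1)$. Hence $h_k\to0$, and Lemma 2 gives $u_k\to0$ and $\xi_k\to0$. □

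This covers the fixed-step algorithm of Darvay et al. (2020). By Theorem 1(b), the condition $\mu_k^2/\mu_{k+1}\to0$ cannot be weakened to boundedness for any nonaffine $\psi$.

## 6 Complexity of determining the limit

In this section $\psi$ is a fixed nonaffine function of even order $r$.

### 6.1 Simulation of quadratic maps

For any normal pair of dimension $p$, the direction space $\mathcal L$ of (3) has dimension $p$ and satisfies $\Delta z^T\Delta\xi=0$. The Newton systems therefore have unique solutions, and the algorithm can be run on (3) with $(z,\xi)$ in place of $(x,s)$. Lemmas 2–7 apply unchanged. The usual self-dual construction turns such a run into a run on an LO problem.

**Lemma 8** *Given a normal pair, let $A=(Q,\ \Pi-K)$, $b=e$ and $c=(0,e)$, and take the direct sum of $2L^2$ copies of this problem. Setting $x=(z,\xi)$ and $s=(\xi,z)$ in each copy maps greedy runs on (3) with radius $\tau$ to greedy runs with radius $2L\tau$.*

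*Proof* Since $A(g,\Pi g)=g$, the matrix $A$ has full row rank. The equation $Ax=b$ is (3), so $\ker A=\mathcal L$. Exchanging the two halves of a vector maps $\mathcal L$ onto $\mathcal L^\perp$. Hence $s-c=(\xi,z-e)$ lies in the range of $A^T$. For the same reason, Newton directions for (3) lift to the unique Newton directions of the LO problem. Each product $z_i\xi_i$ occurs $4L^2$ times, so $\delta$ is multiplied by $2L$. □

For sequences in $\mathbb R^d$ we write $\operatorname{osc}\omega=\limsup_{k,l\to\infty}\|\omega_k-\omega_l\|_\infty$.

**Theorem 3** *Let $r$ be even, and fix a rational radius $\bar\tau>0$. Let $f:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most two, let $\omega_{\rm in}\in\mathbb R^d$, and let $H\ge2$ be an integer. Suppose that the coefficients of $f$ and the entries of $\omega_{\rm in}$ are rational and at most $H$ in absolute value.*

*In time polynomial in $d$, $H$ and the input length, one can construct a rational LO problem, a starting point in $\mathcal N(\bar\tau)$ with $\mu_0=(x^0)^Ts^0/n$, and linear forms $\ell_0,\dots,\ell_d$, such that the vectors*

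$$\omega_k=\frac{(\ell_1(x^{k+1}),\dots,\ell_d(x^{k+1}))}{\ell_0(x^{k+1})}$$

*of the greedy run have the following properties.*

*(a) We have $\|\omega_0-\omega_{\rm in}\|_\infty\le1/H$. If $\omega_0,\dots,\omega_k\in[-H,H]^d$, then $\omega_{k+1}$ is defined and $\|\omega_{k+1}-f(\omega_k)\|_\infty\le1/H$. All denominators involved are at least $1$.*

*(b) If all $\omega_k$ lie in $[-H,H]^d$, then $\operatorname{osc}(\omega_{k+1}-f(\omega_k))\le H^{-1}\operatorname{osc}\omega$. In this case $(x^k,s^k)$ converges if and only if $\omega_k$ does.*

*Proof* We write $O^*(\cdot)$ for bounds that may contain a factor $C(dH)^C$. By Lemma 8 it suffices to construct a normal pair and a run with radius $\tau=\bar\tau/(2L)$, where $L$ is a sufficiently large polynomial in $dH$.

*Step 1: one layer.* A layer has a *working block* of type $(i,j)$ for each $0\le i\le j\le d$, and a *display block* of type $(0,j)$ for each $0\le j\le d$. Each block has $2^r$ coordinates, indexed by $\beta\in\{-1,1\}^r$. For $t=(t_0,\dots,t_d)$, let $Et$ have the entries

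$$\beta_1t_i+\beta_2t_j+(\beta_3+\dots+\beta_r)\,t_0$$

on each block of type $(i,j)$. Then $\|t\|\le\|Et\|\le O^*(\|t\|)$.

To each block attach the vector $\gamma$ with entries $\beta_1\cdots\beta_r$ on that block and zeros elsewhere. These vectors are orthogonal to each other and to $e$. Expanding the power gives

$$\gamma^T(Et)^r=2^r\,r!\;t_it_jt_0^{r-2}.\tag{18}$$

Hence there is a matrix $G$ with $\|G\|=O^*(1)$, whose rows are combinations of the vectors $\gamma$ of the working blocks, such that

$$G\,(E(1,\omega))^r=(1,f(\omega))\qquad\text{for all }\omega\in\mathbb R^d.\tag{19}$$

The columns of $E$ are odd under $\beta\mapsto-\beta$. Since $r$ is even, the vectors $e$, $\gamma$ and $(Et)^r$ are even. Therefore

$$E^Te=0,\qquad E^T\gamma=0,\qquad E^T(Et)^r=0.\tag{20}$$

*Step 2: the normal pair.* Take three layers, indexed modulo $3$. For $V=(V_0,V_1,V_2)$ define

$$(KV)_i=EG\,V_{i-1}-G^TE^T\,V_{i+1}.\tag{21}$$

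Let $\Gamma_j$ be the sum of the vectors $\gamma$ of the three display blocks of type $(0,j)$. Let $\Pi$ project onto the span of $\Gamma_0,\dots,\Gamma_d$. Then $K$ is skew-symmetric, $Ke=0$, $K\Gamma_j=0$ and $\Pi e=0$. The cyclic shift $J$ from layer $i$ to layer $i+1$ commutes with $K$, and $J\Pi=\Pi J=\Pi$.

Let $\hat a_0$ be $\rho_0E(1,\omega_{\rm in})$ on layer $0$ and zero elsewhere, with $\rho_0$ rational and $\frac12\le\|\hat a_0\|\le\frac34$. Choose a rational $\mu_0>0$ of polynomial length with $\mu_0\|K\|\le\tau^{r+1}$, and set $u_0=\mu_0Ka_0$. This point is feasible, lies in $\mathcal N(\tau)$ and is settled. Its average complementarity product is $\mu_0$, because $e^Ta_0=e^Tu_0=a_0^Tu_0=0$.

*Step 3: the induction.* Call layer $k$ *active* at time $k$. For a number $D\ge1$ fixed below, consider the following statement.

$(I_k)$ Iterate $k$ is settled and $\frac12\le\|\hat a_k\|\le2$. The active layer of $\hat a_k$ equals $\rho_kE(1,\tilde\omega_k)+\eta_k$, with $\|\eta_k\|\le D\tau$. Each other layer has norm at most $\sqrt\tau$.

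It holds for $k=0$ with $\tilde\omega_0=\omega_{\rm in}$. Assume $(I_k)$ and

$$\|\tilde\omega_k\|_\infty\le H_1:=(d+1)^2(H+1)^3+1.$$

We assume that $D\tau$ is below a suitable inverse polynomial in $dH$. The hidden constants in this step then do not depend on $D$, and $|\rho_k|^{\pm1}=O^*(1)$.

Put $V=\hat a_k^r+\epsilon_k$, so that $K(e+a_k^+)=\sigma KV$. Number the layers of $V$ starting from the active one. Then

$$V_0=\rho_k^r(E(1,\tilde\omega_k))^r+O(D\tau),\qquad V_1,V_2=O(\tau).$$

By (19) and (20),

$$GV_0=\rho_k^r\,(1,f(\tilde\omega_k))+O^*(D\tau),\qquad E^TV_0=O^*(D\tau).\tag{22}$$

Hence (21) gives

$$(KV)_1=EGV_0+O^*(\tau),\qquad (KV)_0,\ (KV)_2=O^*(D\tau).\tag{23}$$

The first entry of $GV_0$ is at least $\rho_k^r/2$. So $\|KV\|^{-1}=O^*(1)$, and the algorithm does not stop. Define $\rho_{k+1}$ and $\tilde\omega_{k+1}$ by

$$\rho_{k+1}(1,\tilde\omega_{k+1})=\operatorname{sgn}(\kappa)\,\frac{GV_0}{\|KV\|}.$$

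By (12) and (21),

$$\eta_{k+1}=-\operatorname{sgn}(\kappa)\,\frac{G^TE^TV_2}{\|KV\|}+(\epsilon_k'')_1=O^*(\tau).\tag{24}$$

This bound does not involve $D$, because $V_2$ belongs to an inactive layer. That is the reason for using three layers. Fix $D=O^*(1)$ so that (24) gives $\|\eta_{k+1}\|\le D\tau$. The inactive layers of $\hat a_{k+1}$ are then $O^*(\tau)$, which is at most $\sqrt\tau$ for large $L$. This proves $(I_{k+1})$. Moreover, (22) gives

$$\tilde\omega_{k+1}=f(\tilde\omega_k)+O^*(\tau).\tag{25}$$

With $\tilde\omega_{k,0}:=1$, equations (12) and (18) give

$$\Gamma_j^Tz_{k+1}=\sigma\big(2^rr!\,\rho_k^r\,\tilde\omega_{k,j}+O^*(\tau)\big).\tag{26}$$

Let $\ell_j(x)$ be $\Gamma_j^Tz$, read in the first copy, times a common rational factor. We give this factor the sign of $\kappa$ and a modulus $O^*(\tau^{-r})$ large enough that $\ell_0\ge1$. Then $\omega_k=\tilde\omega_k+O^*(\tau)$.

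If $\|\omega_k\|_\infty\le H$, then $\|\tilde\omega_k\|_\infty\le H+1$, and (25) gives $\|\tilde\omega_{k+1}\|_\infty\le H_1$. So the induction continues, and (a) follows for large $L$.

*Step 4: oscillations.* Assume the hypothesis of (b), and apply Lemma 7 with the shift $J$. We now use the words tame and negligible with $O^*$ in place of $O$. Since $J^{-k}$ brings the active layer to position $0$, the oscillation of a vector sequence bounds the ordinary oscillations of its layers, numbered from the active one.

The inactive layers of $\hat a_k$ have size $O^*(\tau)$ and oscillation at most $\Omega$, so their $r$th powers are negligible. Hence $V_1$ and $V_2$ are negligible. Since $\|KV\|^{-1}$ is tame, (24) shows that $\eta$ is negligible.

It follows that $\rho$ and $\tilde\omega$ are tame and that $V_0-\rho_k^r(E(1,\tilde\omega_k))^r$ is negligible. Therefore the error terms in (22), (23), (25) and inside the parentheses in (26) are negligible. So are $\omega_k-\tilde\omega_k$ and $\omega_{k+1}-f(\omega_k)$.

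By (12), (15) and (23), $\hat a_{k+1}$ differs by a negligible sequence from $\operatorname{sgn}(\kappa)[E(1,\omega_{k+1})]$, placed in layer $k+1$. Thus

$$\Omega\le O^*(\operatorname{osc}\omega)+O^*(\tau\Omega),$$

and $\Omega=O^*(\operatorname{osc}\omega)$ for large $L$. This gives the inequality in (b).

If $\omega_k$ converges, then $\Omega=0$, and $J^{-k}u_k$ converges by (12). Since $Qu_k\to0$ and $J\Pi=\Pi$, the sequence $u_k$ converges too. Hence $(x^k,s^k)$ converges. The converse follows from $\ell_0\ge1$. □

### 6.2 Hardness

**Theorem 4** *Let $\psi$ have even order, and fix a rational $\bar\tau>0$. The input consists of a rational LO problem and a starting point in $\mathcal N(\bar\tau)$ whose greedy run is well defined and infinite. The following problems are PSPACE-hard.*

*(a) Decide whether the iterates converge.*

*(b) Given a rational linear form $\ell$, and the promise that the iterates converge with $|\ell(x^\infty)|\ge\frac12$, decide the sign of $\ell(x^\infty)$.*

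*Proof* We start with a standard encoding. Take a machine that decides a PSPACE-complete language in polynomial space and always halts. For a given input, one step of the machine is computed by a layered circuit of polynomial size and fan-in at most two. We let halting configurations be fixed.

Identify the output layer of the circuit with its input layer. Initialize the input layer with the starting configuration and the inner gates with their values on it, and update all gates simultaneously. The input layer then runs through the successive configurations.

We obtain a map $F:\{0,1\}^m\to\{0,1\}^m$, each component of which depends on at most two variables, and an initial state $X_0$. The orbit of $X_0$ is eventually constant, and a designated coordinate $j$ ends at $1$ exactly when the machine accepts. For (a) we add one coordinate $X_*$ with the update $X_*\mapsto X_j(1-X_*)$. The orbit is then eventually constant exactly when the machine rejects.

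Extend $F$ multilinearly, and define the quadratic map

$$f(X,Y,Z)=\big(F(Z),\ e-X^2,\ e-Y^2\big),\qquad \omega_{\rm in}=(X_0,\,e-X_0,\,X_0).$$

Its orbit $\omega_k^*$ is Boolean and performs one step of $F$ in every three steps. It is eventually constant exactly when the orbit of $F$ is.

Let $\Phi(\omega,g_1,\dots,g_4)$ be the result of the four steps $\omega\mapsto f(\omega)+g_i$. For $\|\omega\|_\infty\le2$ and $\|g_i\|_\infty\le1$, its first and second derivatives in the maximum norm are bounded by an absolute constant. The same holds for fewer than four steps.

At a Boolean $\omega$ with $g=0$ we have $\partial_\omega\Phi=0$. Indeed, within four steps every perturbation passes from $X$ to $Y$ and then to $Z$. These two steps multiply its $i$th entry by $4X_i(1-X_i^2)=0$.

Apply Theorem 3, and put $d_k=\|\omega_k-\omega_k^*\|_\infty$. There is an absolute constant $c_*\ge1$ such that, for large $H$ and as long as $d_k\le1$,

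$$d_{k+i}\le c_*(d_k+1/H)\quad(1\le i\le3),\qquad d_{k+4}\le c_*(d_k^2+1/H).$$

Take for $H$ a sufficiently large absolute constant. Since $d_0\le1/H$, induction gives $d_{4k}\le2c_*/H$, and then $d_k\le3c_*^2/H\le\frac14$ for all $k$. In particular, the run is infinite and Theorem 3(b) applies.

If $\omega_k^*$ is not eventually constant, then $\omega_k$ does not converge. Otherwise $\omega_k$ eventually stays in a ball of radius $O(1/H)$ about one Boolean point. On this ball, for $\|g_i\|_\infty\le1/H$, we have $\|\partial_\omega\Phi\|_\infty=O(1/H)$. With $g_k=\omega_{k+1}-f(\omega_k)$, Theorem 3(b) gives

$$\operatorname{osc}\omega\le O(1/H)\operatorname{osc}\omega+O(1)\operatorname{osc}g\le O(1/H)\operatorname{osc}\omega.$$

For large $H$ this forces $\operatorname{osc}\omega=0$. Hence the iterates converge exactly when the Boolean orbit is eventually constant, which proves (a).

For (b), omit $X_*$, so that the iterates always converge. Take $\ell=2\ell_j-\ell_0$. Since $d_k\le\frac14$ and $\ell_0\ge1$, we have $\ell(x^\infty)\ge\frac12$ if the machine accepts and $\ell(x^\infty)\le-\frac12$ if it rejects. □

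## 7 Conclusions and future research

For real analytic $\psi$ and small neighborhoods, the classical direction is the only AET direction whose greedy CP iterates always converge. For functions of even order, including $\sqrt t$ and $t-\sqrt t$, the limiting behavior is PSPACE-hard to predict. The cause is the term $T(w)-e$ of the corrector, which complexity proofs treat as an error term.

These results concern the infinite sequence in exact arithmetic. They do not affect the polynomial bound for reaching a prescribed gap, and the reduction in Theorem 4 may use exponentially many iterations. When the analytic center itself is wanted, Proposition 1 shows that it suffices to shorten the predictor so that $\mu_k^2/\mu_{k+1}\to0$.

Two questions remain open. Identity (20) needs even $r$, so for odd $r$ we have proved nonconvergence but not hardness. Also, our nonconvergent examples have $Ke=0$, while Theorem 2 needs $\|Ke\|\ge\tau^{r-1}\|K\|$. Formula (12) suggests a transition when $\|Ke\|$ is of order $\tau^r\|K\|$, which we have not analyzed.
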